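\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{paralist}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Trop}{\mathbb{T}}
\newcommand{\Ops}{\mathsf{Ops}}
\newcommand{\Goal}{\mathsf{Goal}}
\newcommand{\fr}{\mathsf{front}}

\title{Tight Bounds for Algebraic Path Properties in RSMs\\ with Multiple Entries and Exits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive state machines (RSMs) with semiring weights model quantitative interprocedural analysis.
The general way to evaluate them is to recompute all procedure summaries once per level of the call stack.
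Chatterjee, Ibsen-Jensen, Pavlogiannis and Goyal gave a fast implementation for RSMs of constant treewidth with one entry and one exit per procedure, and asked about multiple entries and exits.

We determine the number of semiring operations needed in that case, up to a subpolynomial factor.
Consider a program with $n\geq 7$ control nodes, constant treewidth and $\theta$ global states, so that every procedure has $\theta$ entries and $\theta$ exits.
We prove that in the worst case a $(\min,+)$ circuit for one same-context shortest path query with stack height $h$ needs $\min(h,n\theta^2)\cdot n\theta^3/2^{O(\sqrt{\log n\theta})}$ gates.
This holds for nonnegative weights and for every $h$ above a subpolynomial threshold, including $h=\infty$, and it matches plain iteration.
In particular, the shortest Dyck path problem on $N$ nodes with two kinds of brackets has $(\min,+)$ circuit complexity $N^{5-o(1)}$, although it is defined by equations of total size $O(N^3)$.
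The bounds are unconditional.
They extend to algorithms with arbitrary branching that use only semiring operations on weights and are correct for vectors of weights.
They do not cover Boolean reachability, or algorithms that are specific to scalar weights and compare them.
\end{abstract}

\section{Introduction}\label{sec:intro}

\noindent{\em Interprocedural analysis and RSMs.}
An interprocedural analysis must respect the matching of calls and returns.
Recursive state machines (RSMs)~\cite{Alur05} express this by one component per procedure and one box per call site.
If the analysis tracks a finite global state with $\theta$ values, such as a valuation of Boolean variables or a dataflow fact~\cite{Reps95}, then every component has $\theta$ entries and $\theta$ exits.
The summary of a procedure is then a $\theta\times\theta$ matrix.

\smallskip\noindent{\em Algebraic path properties.}
In the algebraic setting, edges carry weights from a semiring, which are multiplied along a path and added over all paths~\cite{Reps05}.
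One algorithm then serves many analyses, and its cost is the number of semiring operations it performs.
For single-entry single-exit RSMs of constant treewidth with $n$ nodes and $b$ boxes, Chatterjee, Ibsen-Jensen, Pavlogiannis and Goyal~\cite{CIPG15} handle stack height $h$ with $O((n+h\cdot b)\cdot\log n)$ operations.
For shortest paths with an unbounded stack this gives $O(n^2\cdot\log n)$.
They close by asking for an extension to multiple entries and exits.

\smallskip\noindent{\em Two sources of cost.}
An extension is obtained by computing with matrices in place of scalars. It is expensive for two reasons.
\begin{compactitem}
\item \emph{The cost of a round.} Recomputing all summaries takes $\Theta(n\theta^3)$ operations.
\item \emph{The number of rounds.} For shortest paths, the summaries may keep changing for about as many rounds as they have entries, which can be of order $n\theta^2$.
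\end{compactitem}
The product is $n^2\theta^5$.
In contrast, Knuth's generalization of Dijkstra's algorithm~\cite{Knuth77} needs $O(n\theta^3\cdot\log n\theta)$ time.
It compares weights to decide what to evaluate next, and so it relies on a total order.
Within a single procedure, no comparisons are needed to avoid iteration: elimination solves a graph of constant treewidth at the cost of one round.
The question is whether some algebraic method, such as elimination, repeated squaring or Newton's method~\cite{Hopkins99,Esparza10}, gives a similar saving across procedures.

\begin{table}[t]
\small\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
Problem & Upper bound (iteration) & Our lower bound & Reference\\
\hline
$\theta$ entries and exits, height $h\leq n\theta^2$ & $O(h\cdot n\theta^3)$ & $h\cdot n\theta^3/\Gamma$, for $h\geq\Gamma$ & Theorem~\ref{thm:main}\\
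\hline
$\theta$ entries and exits, unbounded height & $O(n^2\theta^5)$ & $n^2\theta^5/\Gamma$ & Theorem~\ref{thm:main}\\
\hline
Dyck paths on $N$ nodes & $O(N^5)$ & $N^5/2^{O(\sqrt{\log N})}$ & Corollary~\ref{cor:dyck}\\
\hline
\end{tabular}
\caption{Worst-case size of $(\min,+)$ circuits for one shortest path query. The RSMs have a skeleton with $n\geq 7$ nodes and treewidth $2$, and $\Gamma=2^{c\sqrt{\log n\theta}}$ for an absolute constant $c$.}\label{tab:results}
\end{table}

\smallskip\noindent{\em Our contributions.}
We show that no such method saves a polynomial factor in the worst case (Table~\ref{tab:results}).
\begin{compactenum}
\item \emph{(General result).}
For all $n\geq 7$, $\theta\geq 1$ and $h\geq 2^{c\sqrt{\log n\theta}}$, one same-context shortest path query requires $(\min,+)$ circuits of size $\min(h,n\theta^2)\cdot n\theta^3$, up to a factor $2^{O(\sqrt{\log n\theta})}$ (Theorem~\ref{thm:main}).
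The weights are nonnegative and the underlying program has treewidth $2$.
For $\theta=1$ and $h\leq n$ above the threshold, this shows that the product $h\cdot b$ in~\cite{CIPG15} is needed, up to the same factor.
\item \emph{(Dyck paths).}
The shortest path with balanced brackets of two kinds, between two given nodes of an $N$-node graph, requires $(\min,+)$ circuits of size $N^{5-o(1)}$ (Corollary~\ref{cor:dyck}).
We are not aware of an earlier lower bound above $N^3$.
\item \emph{(Adaptive algorithms).}
The same bounds hold for algorithms that branch in any way, provided that they create weights only by semiring operations and are correct when weights are vectors with componentwise $\min$ and $+$ (Corollary~\ref{cor:adaptive}).
\end{compactenum}

\smallskip\noindent{\em Technical contribution.}
The equations of an RSM form a circuit with feedback of size $O(n\theta^3)$, so a larger lower bound has to use the order of the gates.
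We take one very deep derivation and rename its states at random.
Each level of the derivation depends on several facts of the level below, and we show that this forces every small circuit to assemble it from the bottom up, a few levels at a time.
To advance, the circuit needs a gate that is specific to three of the random names and to one random procedure.
A short interval of the circuit is unlikely to contain the right gates for many consecutive advances.
Thus every polylogarithmic number of levels costs almost a full round.

\smallskip\noindent{\em A byproduct.}
The hard instance uses entrywise products and transposes of summaries, which RSMs do not offer.
We show that both can be simulated with subpolynomial overhead (Theorem~\ref{thm:simulation}).

\subsection{Related Work}

\noindent{\em Weighted interprocedural analysis.}
Algorithms for weighted pushdown systems~\cite{Reps05} and weighted RSMs~\cite{CKMP17} have running times that grow with the height of the semiring.
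K\"uhnrich, Schwoon, Srba and Kiefer~\cite{KSSK09} treat totally ordered semirings with infinite descending chains by a generalized Bellman--Ford iteration.
Its cost is the number of equations times their total size, which is the product that we show to be necessary for circuits.
The known hardness results for Dyck reachability in~\cite{Heintze97,CCP18} are conditional and concern the cubic bound.

\smallskip\noindent{\em Semiring circuits.}
Kerr~\cite{Kerr70} proved that the $(\min,+)$ matrix product needs a cubic number of operations.
Jerrum and Snir~\cite{Jerrum82} developed the method of parse trees; see Jukna~\cite{Jukna15} for its use in dynamic programming.
Our Lemma~\ref{lem:exchange} is an exchange argument of this kind.
Deutch, Milo, Roy and Tannen~\cite{Deutch14} build circuits for Datalog programs over absorptive semirings by unrolling the iteration, and Fan, Koutris and Roy~\cite{Fan25} study the depth of such circuits, including those for context-free reachability.
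Corollary~\ref{cor:dyck} gives a fixed chain program for which unrolling has almost optimal size.

\smallskip\noindent{\em Optimality of iteration.}
Lower bounds for Bellman--Ford iteration are known for switching networks~\cite{Jukna16}, for fixed sequences of edge relaxations~\cite{Eppstein23}, and for relaxation algorithms on linear equations over semirings~\cite{Frisk26}.
The idea that a fixed schedule must wait for the next step of a random path is used by Eppstein~\cite{Eppstein23}.
In our setting the intermediate values of the circuit are unrestricted, and most of the work goes into showing that it must follow the derivation at all.

\smallskip\noindent{\em Combinatorial tools.}
We use Behrend's progression-free sets~\cite{Behrend46} in the manner of Ruzsa and Szemer\'edi~\cite{Ruzsa78}.
Long chains of cliques were built from these sets by Balogh, Kronenberg, Pokrovskiy and Szab\'o~\cite{BKPS19}, and Lemma~\ref{lem:strip} is a variant of that idea.
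The use of a quadratic form to find many independent products inside a matrix product goes back to Strassen~\cite{Strassen87}.
The count of free routes in Section~\ref{sec:lower} is the one for Cantor's nonblocking network~\cite{Cantor71}.

\section{Definitions}\label{sec:definitions}

We write $[k]=\{1,\dots,k\}$. Logarithms have base $2$.

\subsection{Semirings and circuits}

The \emph{tropical semiring} $\Trop$ is $\mathbb{R}_{\geq0}\cup\{\infty\}$ with $\o{}\!\!\!\phantom{o}\oplus=\min$ and $\otimes=+$.
Its closure operator is $a^*=0$.
For matrices over $\Trop$ we use the \emph{product} and the \emph{entrywise product}
\[
(YZ)(u,v)=\min_{r}\big(Y(u,r)+Z(r,v)\big),\qquad (Y\odot Z)(u,v)=Y(u,v)+Z(u,v).
\]

\begin{definition}[Circuits]
A \emph{circuit} is a sequence of gates.
Each gate applies $\oplus$, $\otimes$ or $^*$ to variables, to constants from $\Trop$, or to earlier gates.
The last gate is the output, and the \emph{size} is the number of gates.
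A \emph{weighting} $\omega$ assigns an element of $\Trop$ to every variable.
A circuit \emph{computes} a function if the two agree on all weightings.
\end{definition}

A \emph{monomial} $m$ is a finite multiset of variables.
We write $m(z)$ for the multiplicity of $z$, and $\omega(m)$ for the sum of the weights of the elements of $m$.
The \emph{degree} of $m$ is its number of elements.

\smallskip\noindent{\bf Parse trees.}
Consider a circuit without closure gates whose constants are $0$ and $\infty$.
A \emph{parse tree} of a variable, or of the constant $0$, is a single leaf. The constant $\infty$ has none.
A parse tree of a gate $g$ has a root labeled $g$.
Below the root there is a parse tree of one argument if $g$ is a $\oplus$-gate, and one parse tree of each argument if $g$ is a $\otimes$-gate.
A gate may label many nodes.
The monomial of a node is the multiset of the variables at the leaves below it.
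By induction, the value of $g$ under $\omega$ is the minimum of $\omega(m)$ over the root monomials $m$ of its parse trees.

\subsection{Recursive state machines}

\begin{definition}[RSMs with $\theta$ states]
A \emph{skeleton} consists of components $A_1,A_2,\dots$.
Each component is a directed graph with an entry node, an exit node, internal nodes, and a call node and a return node for each of its \emph{boxes}.
Every box names a component.
The \emph{control flow graph} of a component has an additional edge from the call node to the return node of each box.
The \emph{treewidth} of the skeleton is the largest treewidth~\cite{Robertson84} of its control flow graphs.
A \emph{$\theta$-state RSM} is a skeleton in which every edge, other than the additional ones, carries a $\theta\times\theta$ matrix over $\Trop$.
\end{definition}

\begin{definition}[Summaries]
Let $M_i^{-1}$ be the matrix with all entries $\infty$.
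For $h\geq0$, place $M_j^{h-1}$ on the additional edge of every box that names $A_j$.
The \emph{summary} $M_i^h$ is then the entrywise minimum, over all entry-to-exit paths in the control flow graph of $A_i$, of the product of the matrices on the path.
Let $M_i^\infty=\inf_h M_i^h$.
\end{definition}

Thus $M_i^h(u,v)$ is the least weight of a same-context execution of $A_i$ that starts in state $u$, ends in state $v$, and has stack height at most $h$.

\begin{remark}
Replacing every node by $\theta$ copies gives an RSM with $\theta$ entries and $\theta$ exits per component, in the sense of~\cite{Alur05}.
If the skeleton has constant treewidth, the resulting control flow graphs have treewidth $O(\theta)$.
This is the least possible order, as the call and return nodes of one box form a complete bipartite graph of treewidth $\theta$.
The case $\theta=1$ is the model of~\cite{CIPG15}.
\end{remark}

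\subsection{Matrix grammars}

\begin{definition}[Plain and extended grammars]
A \emph{terminal} of dimension $p$ is a $p\times p$ matrix whose entries are variables, $0$ or $\infty$.
A \emph{plain grammar} of dimension $p$ has rules $X\to F_1\cdots F_r$ with $1\leq r\leq3$, where $X$ is a nonterminal and each $F_i$ is a terminal or a nonterminal.
An \emph{extended grammar} may also have rules $X\to Y\odot Z$ and $X\to Y^\top$, for nonterminals $Y$ and $Z$.
\end{definition}

A \emph{fact} is an expression $X(u,v)$.
A \emph{derivation} of $X(u,v)$ chooses a rule for $X$.
For a rule $X\to F_1\cdots F_r$ it also chooses indices $u=u_0,u_1,\dots,u_r=v$.
It then derives $F_i(u_{i-1},u_i)$ for each nonterminal $F_i$, and uses the entry $F_i(u_{i-1},u_i)$, which must not be the constant $\infty$, for each terminal $F_i$.
For $X\to Y\odot Z$ it derives both $Y(u,v)$ and $Z(u,v)$, and for $X\to Y^\top$ it derives $Y(v,u)$.
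Derivations are finite trees.
The \emph{monomial} of a derivation is the multiset of variables that it uses, and its \emph{height} is the largest number of rule applications on a branch.

\subsection{Problems}

\begin{compactenum}
\item \emph{Same-context shortest path.}
Fix a skeleton, $\theta$, a height $h\in\mathbb{N}\cup\{\infty\}$ and states $u,v$.
The task is to compute $M_1^h(u,v)$ as a function of the entries of the edge matrices.
Let $\Ops(n,\theta,h)$ be the size of a smallest circuit for this function, maximized over $u$, $v$ and all skeletons with at most $n$ nodes and treewidth at most $2$.

\item \emph{Shortest Dyck path.}
There are $N$ nodes, and each ordered pair of nodes has five weighted edges, labeled $(_1$, $)_1$, $(_2$, $)_2$ and $\varepsilon$.
The task is to compute the least weight of a path between two given nodes whose brackets are balanced.
This is the first problem for $\theta=N$ and a skeleton with $7$ nodes and treewidth $2$.
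The skeleton has one component, two boxes and one internal node.
Identity matrices lead from the entry to the internal node and from there to the exit.
A loop at the internal node carries the $\varepsilon$-edges, and the edges to and from box $i$ carry the edges labeled $(_i$ and $)_i$.
Stack height corresponds to nesting depth.
\end{compactenum}

Substituting constants for variables, or identifying variables, does not increase the size of a circuit.
Hence in lower bounds we may use terminals as edge matrices.
We may also use fewer than $\theta$ states, by padding with $\infty$.

\section{Simulating Entrywise Products}\label{sec:simulation}

In this section we convert extended grammars to plain ones.
Let $p\geq2$ be the dimension, $D=\lceil\sqrt{\log p}\,\rceil$ and $R=2^D$.
As $R^D\geq p$, we can regard the indices as vectors in $\{0,\dots,R-1\}^D$, whose coordinates we call \emph{digits}.
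The plain grammar has the index set $\{0,\dots,2R-1\}^D$, of size $p\cdot2^{O(D)}$.
The original terminals are padded with $\infty$.

\smallskip\noindent{\bf Intuition.}
The choice of a rule is visible on both sides of a nonterminal, so it can pass one digit between the two indices of a fact.
This lets a grammar rewrite a pair of indices digit by digit and compute inner products.
An entrywise product is obtained from an ordinary product by discarding the unwanted combinations, and these can be recognized from three inner products.

\begin{lemma}[Digitwise rewriting]\label{lem:digits}
Let $\psi:\{0,\dots,R-1\}^2\to\{0,\dots,2R-1\}^2$ and $\chi:\{0,\dots,R-1\}^2\to\mathbb{Z}$, with $|\chi|\leq3R^2$.
For a nonterminal $Y$, we can add $2^{O(D)}$ plain rules and new nonterminals $Y'_\tau$, for the integers $|\tau|\leq3DR^2$, with the following property.
The derivations of $Y'_\tau(u',v')$ are in bijection with the derivations of those facts $Y(u,v)$ that satisfy
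\[
\psi(u_d,v_d)=(u'_d,v'_d)\ \text{ for all } d\in[D],\qquad\text{and}\qquad \sum_{d\in[D]}\chi(u_d,v_d)=\tau.
\]
The bijection preserves monomials and adds $D+1$ to the height.
\end{lemma}
\begin{proof}
Let $Q_{d,a,a'}$ be the terminal whose entry $(u,u')$ is $0$ if $u_d=a$ and $u'$ is $u$ with digit $d$ replaced by $a'$.
All its other entries are $\infty$.
We add the rule $Y_{0,0}\to Y$.
For every $d\in[D]$, every $|\tau|\leq3(d-1)R^2$ and every $(a,b)$ with $\psi(a,b)=(a',b')$, we add
\[
Y_{d,\tau+\chi(a,b)}\to Q_{d,a,a'}^\top\;Y_{d-1,\tau}\;Q_{d,b,b'}.
\]
Only a terminal is transposed here, so the rule is plain.
It applies exactly to the facts whose digits number $d$ are $a$ and $b$, and it replaces them by $a'$ and $b'$.
Thus a derivation of $Y(u,v)$ with digits below $R$ extends in exactly one way through $d=1,\dots,D$.
We set $Y'_\tau=Y_{D,\tau}$.
\end{proof}

\begin{theorem}\label{thm:simulation}
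An extended grammar of dimension $p\geq 2$ with $r$ rules can be converted to a plain grammar of dimension $p\cdot2^{O(\sqrt{\log p})}$ with $r\cdot2^{O(\sqrt{\log p})}$ rules.
For every original fact, there is a bijection between its old and its new derivations that preserves monomials and multiplies heights by at most $O(\sqrt{\log p})$.
\end{theorem}
\begin{proof}
Plain rules are kept.
For a rule $X\to Y^\top$, apply Lemma~\ref{lem:digits} with $\psi(a,b)=(b,a)$ and $\chi=0$, and use the rule $X\to Y'_0$.

For a rule $X\to Y\odot Z$, apply the lemma to $Y$ with $\psi(a,b)=(a,a+b)$ and $\chi(a,b)=b^2$.
Apply it to $Z$ with $\psi(a,b)=(a+b,b)$ and $\chi(a,b)=-b^2-2ab$.
Add the rules $P_{\tau+\tau'}\to Y'_\tau Z'_{\tau'}$ for all $\tau,\tau'$.
A derivation of $P_\rho(u,v')$ then consists of derivations of two facts $Y(u,v)$ and $Z(u',v')$ with
\[
u+v=u'+v',\qquad \rho=|v|^2-|v'|^2-2\langle u',v'\rangle.
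\]
Since $v=u'+v'-u$, we have
\[
|v-v'|^2=|v|^2+|v'|^2-2\langle u'+v'-u,\,v'\rangle=\rho+2\langle u,v'\rangle.
\]
Finally, apply the lemma to each $P_\rho$ with $\psi(a,b)=(a,b)$ and $\chi(a,b)=2ab$, and add the rule $X\to(P_\rho)'_{-\rho}$ whenever that nonterminal exists.
These rules accept exactly the combinations with $|v-v'|^2=0$, that is, with $v=v'$ and hence $u=u'$.

Each rule is replaced by $2^{O(D)}$ rules, of which $O(D)$ occur on any branch of the replacement.
By induction on derivations, original nonterminals derive facts only at original indices, and the stated bijection holds.
\end{proof}

\section{A Lower Bound for Extended Grammars}\label{sec:lower}

We fix a dimension $p$ and a power of two $B=2^\kappa$, with $\kappa\geq 0$. Let
\[
w=\lceil7\log(Bp)\rceil+3,\qquad \sigma=2\kappa+2w+1,\qquad W=w\sigma,\qquad L=2(\kappa+1).
\]
These four numbers are polylogarithmic in $Bp$.
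Throughout this section we assume that $p\geq10wW$.

\smallskip\noindent{\bf The grammar.}
A \emph{station} is a pair of a \emph{lane} in $[L]$ and an \emph{address} in $\{0,1\}^\kappa$.
Two stations are \emph{adjacent} if their addresses differ in at most one bit.
The grammar $\mathcal{G}$ has a nonterminal $X^c_{jk}$ for every station $c$ and all $j,k\in[w]$, and a nonterminal $\Goal$.
Its terminals are $z^c_{jk}$, $s^c_{jk}$, $f^c$ and $e^{d,c}_{ijk}$, for adjacent stations $d,c$ and $i,j,k\in[w]$.
All their entries are distinct variables.
Facts are derived in three ways, where a product on the right lists the variables and facts that are used:
\begin{align*}
\text{(start)}\quad&X^c_{jk}(\beta,\gamma)\ \Leftarrow\ z^c_{jk}(\beta,\gamma)\cdot s^c_{jk}(\beta,\gamma),\\
\text{(step)}\quad&X^c_{jk}(\beta,\gamma)\ \Leftarrow\ z^c_{jk}(\beta,\gamma)\cdot\prod_{i\in[w]}\Big(X^{d_i}_{ij}(\alpha_i,\beta)\cdot e^{d_i,c}_{ijk}(\alpha_i,\gamma)\Big),\\
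\text{(finish)}\quad&\Goal(1,1)\ \Leftarrow\ X^c_{11}(\beta,\gamma)\cdot f^c(\beta,\gamma).
\end{align*}
In a step, each $\alpha_i\in[p]$ and each station $d_i$ adjacent to $c$ can be chosen freely.

To write this as an extended grammar, let $J$ be the matrix with all entries $0$, and take the rules
\[
Y^c_{ijk}\to(X^d_{ij})^\top e^{d,c}_{ijk},\quad
X^c_{jk}\to z^c_{jk}\odot s^c_{jk},\quad
X^c_{jk}\to z^c_{jk}\odot Y^c_{1jk}\odot\dots\odot Y^c_{wjk},\quad
\Goal\to J(X^c_{11}\odot f^c)J.
\]
After introducing nonterminals for subexpressions, there are $B\cdot\log^{O(1)}(Bp)$ rules.
The \emph{depth} of a derivation is the largest number of $X$-facts on a branch.
A derivation of depth $T$ has height $O(wT)$.

\smallskip\noindent{\bf Intuition.}
We shall switch on the variables of one long derivation and give weight $\infty$ to all others.
The derivation follows a sequence $y_0,y_1,\dots$ of vertices, and its facts at level $t$ are indexed by random names of $y_{t-1}$ and $y_t$.
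A step involves three consecutive vertices, which accounts for a factor $p^3$.
The sequence must create no unintended steps, and it can do so for almost $p^2$ levels.
We run through it $B$ times, and keep the laps apart by sending them through different stations.
The stations are random as well, which accounts for a factor $B$.
Every vertex has $w$ independent names, so that a gate working on a middle part of the derivation would have to know $w$ names at once.

\begin{lemma}[Strip]\label{lem:strip}
There are a set $V$ with $|V|\leq p/2$ and a sequence $(y_t)_{t\in\mathbb{Z}}$ in $V$ with period $H$, such that $H$ is a multiple of $W$, $p^2/2^{O(\sqrt{\log Bp})}\leq H\leq p^2$, and the following hold.
\begin{compactenum}
\item Any $W$ consecutive terms are distinct.
\item The pair $(y_{t-1},y_t)$ determines $t$ modulo $H$, and so does the pair $(y_{t-2},y_t)$.
\item If $(y_{t'-1},y_{t'})=(u,v)$, $(y_{t-1},y_t)=(v,v')$ and $(y_{t''-2},y_{t''})=(u,v')$, then $t'+1\equiv t\equiv t''\pmod H$.
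\end{compactenum}
\end{lemma}
\begin{proof}
Choose a prime $q$ with $p/(8W)\leq q\leq p/(4W)$. Note that $q>3$.
By Behrend's theorem~\cite{Behrend46}, there is a set $\Delta\subseteq[(q-1)/2]$ of size $q/2^{O(\sqrt{\log q})}$ in which $\delta_1+\delta_2=2\delta_3$ implies $\delta_1=\delta_2=\delta_3$.
The same implication holds modulo $q$, because both sides are less than $q$.

For each $\delta\in\Delta$ in turn, write the \emph{block} $0,\delta,2\delta,\dots,(q-1)\delta$ of residues modulo $q$.
After it, write between $W$ and $2W-1$ \emph{fresh} vertices, which occur nowhere else, so that the length becomes a multiple of $W$.
This is one period.
We have $|V|\leq q+Wq\leq p/2$ and $H\geq q|\Delta|$.

Item~1 holds because $W$ consecutive terms meet at most one block.
For Item~2, a pair that contains a fresh vertex clearly determines $t$ modulo $H$.
Any other pair lies within one block.
Its difference is $\delta$ or $2\delta$, respectively, which determines the block, and every residue occurs once in that block.
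Item~2 also gives $H\leq p^2$.

For Item~3, suppose first that one of $u,v,v'$ is fresh.
Then two of $t'+1$, $t$, $t''$ are congruent, so $u,v,v'$ occur consecutively in the sequence.
Item~2 gives the remaining congruence.
If none is fresh, then $v-u=\delta_1$, $v'-v=\delta_2$ and $v'-u=2\delta_3$ modulo $q$, where $\delta_1,\delta_2,\delta_3$ belong to the blocks of the three pairs.
Hence the three blocks coincide, and the claim follows.
\end{proof}

From now on we fix a positive multiple $T$ of $W$ with $T\leq BH$.

\smallskip\noindent{\bf Laps, segments and routes.}
Divide the \emph{positions} $1,\dots,BH$ into $B$ \emph{laps} of length $H$.
Give the laps distinct \emph{home addresses} in $\{0,1\}^\kappa$, such that consecutive ones differ in one bit (a Gray code).
Divide each lap into \emph{segments} of length $\sigma$.
Two distinct segments are \emph{parallel} if their positions are congruent modulo $H$.

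A \emph{route} for a segment with home address $a$ is a pair $(\ell,\rho)\in[L]\times\{0,1\}^\kappa$.
For $0\leq r\leq\kappa$, let $a^{(r)}$ consist of the first $r$ bits of $\rho$ and the last $\kappa-r$ bits of $a$.
The route assigns to the positions of the segment the stations with lane $\ell$ and addresses
\[
a^{(0)},\dots,a^{(\kappa-1)},\ \underbrace{\rho,\dots,\rho}_{2w+1},\ a^{(\kappa-1)},\dots,a^{(0)}.
\]
The middle $2w+1$ positions form the \emph{plateau}. The station at any plateau position determines the route.
Given routes for all segments, we write $c_t$ for the station at position $t$.
Consecutive stations are adjacent.

Routes \emph{clash} if $c_t=c_{t'}$ for some $t\neq t'$ with $t\equiv t'\pmod H$.
Whatever the routes of its parallel segments are, a segment has at least $B$ routes that clash with none of them.
Indeed, a clash at $a^{(r)}$ needs a home address with the same last $\kappa-r$ bits.
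There are at most $2^r$ of these, and each excludes $2^{\kappa-r}$ routes.
So at most $(\kappa+1)B=LB/2$ of the $LB$ routes are excluded.

\begin{definition}[Witnesses]
A \emph{witness} $x$ consists of injections $\lambda_1,\dots,\lambda_w:V\to[p]$ and of routes for all segments without a clash.
A pair $(v,j)\in V\times[w]$ is a \emph{slot}, and $\lambda_j(v)$ is its \emph{value}.
The set $U_x$ consists of the following variables, for all $i,j,k\in[w]$:
\begin{align*}
z[t,j,k]&=z^{c_t}_{jk}\big(\lambda_j(y_{t-1}),\lambda_k(y_t)\big)&&\text{for }1\leq t\leq T,\\
e[t,i,j,k]&=e^{c_{t-1},c_t}_{ijk}\big(\lambda_i(y_{t-2}),\lambda_k(y_t)\big)&&\text{for }2\leq t\leq T,
\end{align*}
together with $s^{c_1}_{jk}(\lambda_j(y_0),\lambda_k(y_1))$ and $f^{c_T}(\lambda_1(y_{T-1}),\lambda_1(y_T))$.
\end{definition}

\begin{definition}[Compatibility]
Two witnesses $x$ and $x'$ are \emph{compatible} if
\begin{compactenum}
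\item $\lambda_j(v)=\lambda'_j(v')$ implies $v=v'$, and
\item $c_t=c'_{t'}$ and $t\equiv t'\pmod H$ imply $t=t'$.
\end{compactenum}
\end{definition}

Witnesses exist, since routes can be chosen greedily, and every witness is compatible with itself.
Let $x,x'$ be compatible and $U=U_x\cup U_{x'}$.
The indices of a $z$-variable or $e$-variable in $U$ determine its two vertices.
By Lemma~\ref{lem:strip}(2), these determine $t$ modulo $H$, and then the station determines $t$.
So every such variable has a unique \emph{position} $t$, and a unique \emph{type} $z[t,j,k]$ or $e[t,i,j,k]$.
Each type has one variable in $U_x$ and one in $U_{x'}$, and the two may coincide.

\begin{lemma}[Layers]\label{lem:layers}
Let $x,x'$ be compatible, and consider a derivation of $\Goal(1,1)$ that uses only variables of $U_x\cup U_{x'}$.
Give each $X$-fact the position of its $z$-variable.
Then the top fact has position $T$, facts at position $1$ are derived by (start), and facts at a position $t\geq2$ are derived by (step), from facts at position $t-1$ and $e$-variables at position $t$.
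In particular, all such derivations have depth $T$, and their monomials have the same degree.
\end{lemma}
\begin{proof}
The available $f$-variables force the top fact to have position $T$, and the available $s$-variables allow (start) only at position $1$.

Consider a step that derives a fact at position $t$, and fix $i$.
Let $t'$ be the position of $X^{d_i}_{ij}(\alpha_i,\beta)$ and $t''$ the position of $e^{d_i,c}_{ijk}(\alpha_i,\gamma)$.
By compatibility, $\alpha_i$, $\beta$ and $\gamma$ are values of unique slots $(u,i)$, $(v,j)$ and $(v',k)$.
Lemma~\ref{lem:strip}(3) gives $t'+1\equiv t\equiv t''\pmod H$.
The station $c$ lies in both $\{c_t,c'_t\}$ and $\{c_{t''},c'_{t''}\}$, so $t=t''\geq2$.
The station $d_i$ lies in both $\{c_{t-1},c'_{t-1}\}$ and $\{c_{t'},c'_{t'}\}$, so $t'=t-1$.
\end{proof}

For $x'=x$, it follows that $U_x$ supports exactly one derivation of $\Goal(1,1)$. Let $\mu_x$ be its monomial.

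\smallskip\noindent{\bf The circuit.}
Let $\mathcal{D}$ be any set of derivations of $\Goal(1,1)$ that contains all those of depth $T$.
Let $F(\omega)$ be the infimum of $\omega(m)$ over the monomials $m$ of the derivations in $\mathcal{D}$.
Fix a circuit of size $S$ that computes $F$.

We replace every closure gate and every finite constant by $0$.
On input $\omega$, the new circuit outputs the limit of $F(r\omega)/r$ for $r\to\infty$, and this equals $F(\omega)$.
So we may assume that the circuit has no closure gates and only the constants $0$ and $\infty$.
We also assume $S\leq TBp^3$, since otherwise the bound we are after already holds.
As $T\leq Bp^2$, this gives
\begin{equation}\label{eq:union}
S\cdot(T+1)\leq2(Bp)^7\leq 2^w/4.
\end{equation}

For every witness $x$, the output has a parse tree with monomial $\mu_x$.
To see this, give weight $\infty$ to the variables outside $U_x$, so that $F(\omega)=\omega(\mu_x)$.
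Giving weight $1$ to one variable of $U_x$ and $0$ to the others shows that every parse tree with variables only in $U_x$ has a monomial that contains $\mu_x$.
Giving weight $1$ to all of $U_x$ shows that one of these monomials has the degree of $\mu_x$.
We fix such a parse tree for each $x$, and call it \emph{the tree of $x$}.

\smallskip\noindent{\bf Balance equations.}
Let $m$ be a monomial over $U_x$. For $2\leq t\leq T$ and $i,j,k\in[w]$, consider the following equations.
Each \emph{guards} the objects listed next to it.
\begin{align}
m(z[t,j,k])&=m(e[t,i,j,k])&&\text{the slot $(y_t,k)$ and the station at $t$;}\tag{A}\label{eq:A}\\
m(z[t-1,i,j])&=\textstyle\sum_{k'} m(z[t,j,k'])&&\text{the slot $(y_{t-1},j)$;}\tag{B}\label{eq:B}\\
m(z[t-1,i,j])&=\textstyle\sum_{k'} m(e[t,i,j,k'])&&\text{the slot $(y_{t-2},i)$ and the station at $t-1$.}\tag{C}\label{eq:C}
\end{align}
We say that $m$ \emph{exposes} a slot, or the station at a position, if it violates an equation that guards it.
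A $\otimes$-gate $g$ \emph{exposes} an object \emph{in $x$} if the tree of $x$ has a node labeled $g$ such that the monomial of one of its two children exposes the object.
The equations are linear, so this holds in particular if the monomial of the node itself exposes the object.
A gate exposes the route of a segment if it exposes the station at some position of its plateau.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $x,x'$ be compatible, and let $g$ be a $\otimes$-gate that occurs in the trees of both.
Then $x$ and $x'$ agree on every slot and every route that $g$ exposes in $x$.
\end{lemma}
\begin{proof}
It suffices to treat slots and stations.
Let $m$ be the monomial of a child of a $g$-node in the tree of $x$, and suppose that $m$ violates an equation guarding an object that has value $\xi$ in $x$.
Let $m'$ be the monomial of the corresponding child of a $g$-node in the tree of $x'$.
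Then $m$ and $m'$ belong to parse trees of the same argument of $g$.

Let $U=U_x\cup U_{x'}$.
Every variable of $U$ whose type occurs in the equation has a value of the guarded object among its indices and stations.
Define $\varphi:U\to\{-1,0,1\}$ as follows.
It is $1$ on the variables with a type on the left side for which this value is $\xi$.
It is $-1$ on the variables with a type on the right side for which this value is $\xi$.
It is $0$ elsewhere.

We claim that $\varphi$ sums to $0$ over every derivation of $\Goal(1,1)$ within $U$.
By Lemma~\ref{lem:layers}, the occurrences of the types on the two sides can be paired as follows.
For~\eqref{eq:A}, pair the $z$-variable of a step with its $i$-th $e$-variable. They share $\gamma$ and $c$.
For~\eqref{eq:B}, pair the $z$-variable of the $i$-th premise of a step with the $z$-variable of the step. They share $\beta$.
For~\eqref{eq:C}, pair the $z$-variable of the $i$-th premise with the $i$-th $e$-variable. They share $\alpha_i$ and $d_i$.
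In each case the two members of a pair have the same value of the guarded object, which proves the claim.

Consider the weightings $\omega_0=1$ and $\omega_1=1+\varphi$ on $U$, both equal to $\infty$ outside $U$.
They are nonnegative.
By the claim and Lemma~\ref{lem:layers}, under each of them all derivations within $U$ have the same finite weight.
Hence the trees of $x$ and $x'$ both attain the value of the output.
Every subtree of such a tree attains the value of its root, since otherwise it could be replaced by a lighter one.
Therefore $\omega_0(m)=\omega_0(m')$ and $\omega_1(m)=\omega_1(m')$, and so $\varphi(m)=\varphi(m')$.

Now $\varphi(m)\neq0$, because $m$ violates the equation.
If the object had a value other than $\xi$ in $x'$, then $\varphi$ would vanish on $U_{x'}$, and $\varphi(m')$ would be $0$.
\end{proof}

We now choose the witness $x$ uniformly at random.

\begin{lemma}[Exposure is unlikely]\label{lem:unlikely}
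Fix $r\geq1$ distinct slots and the routes of $r'\geq0$ distinct segments, no two of them parallel.
Assign a $\otimes$-gate to each of these $r+r'$ objects.
The probability that every object is exposed in $x$ by its gate is at most $(2r/p)^r\cdot B^{-r'}$.
\end{lemma}
\begin{proof}
Let $\mathcal{E}$ be the event. Condition on all other slots and routes.
If we reveal the chosen objects one at a time, each slot is uniform over at least $p-|V|\geq p/2$ values, and each route is uniform over at least $B$ values.
So every remaining witness has probability at most $\pi=(2/p)^rB^{-r'}$.

Independently of $x$, color every pair $(\beta,j)\in[p]\times[w]$ with one of the $r$ chosen slots, uniformly and independently.
Call a witness \emph{consistent} if, for each chosen slot $(v,j)$, the pair $(\lambda_j(v),j)$ has color $(v,j)$.
These $r$ pairs are distinct, so every witness is consistent with probability $r^{-r}$.

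Fix the coloring, and consider two remaining witnesses that are consistent.
They are compatible.
Indeed, if $\lambda_j(v)=\lambda'_j(v')$, then $v=v'$ follows from the coloring when both slots are chosen, and from injectivity otherwise.
The condition on stations holds because, in each class of parallel segments, at most one route differs.
If both witnesses lie in $\mathcal{E}$, then by Lemma~\ref{lem:exchange} they agree on all chosen objects, and so they are equal.
Hence $\Pr[\mathcal{E}]\cdot r^{-r}=\Pr[\mathcal{E}\text{ and $x$ is consistent}]\leq\pi$.
\end{proof}

The \emph{slots at position $t$} are $(y_t,1),\dots,(y_t,w)$.
A witness is \emph{tame} if, for any $w$ consecutive positions in $\{0,\dots,T\}$, every $\otimes$-gate exposes fewer than $w$ of the slots at these positions.

\begin{lemma}\label{lem:tame}
A random witness is tame with probability at least $3/4$.
\end{lemma}
\begin{proof}
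There are at most $S$ choices for the gate, $T+1$ for the positions, and $(w^2)^w$ for the slots.
By Lemma~\ref{lem:unlikely}, the failure probability is at most $S(T+1)(2w^3/p)^w$.
We have $p\geq10wW\geq4w^3$, so by~\eqref{eq:union} this is at most $1/4$.
\end{proof}

\smallskip\noindent{\bf Informal description of progress.}
For a monomial $m$ over $U_x$, let $\fr(m)$ be the largest $t\in\{0,\dots,T\}$ such that $m$ contains a $z$-variable of each of the positions $1,\dots,t$.
The front is at most $1$ at a leaf of the tree of $x$, and it is $T$ at the root.
The next two lemmas show that it cannot jump, and that a monomial exposes two slots and a station next to its front.
So a gate that moves the front far enough has to expose a third slot.

\begin{lemma}[No jumps]\label{lem:nojump}
Let $x$ be tame. Every inner node of its tree, with monomial $m$, has a child whose monomial $m_1$ satisfies $\fr(m)-w\leq\fr(m_1)\leq\fr(m)$.
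\end{lemma}
\begin{proof}
The upper bound holds for every child.
The lower bound is trivial at a $\oplus$-node and when $\fr(m)\leq w$.
So let the node be labeled by a $\otimes$-gate $g$, and let $\fr(m)>w$.

By tameness and Lemma~\ref{lem:strip}(1), among the positions $\fr(m)-w,\dots,\fr(m)-1$ there is one at which $g$ exposes no slot. Call it $t-1$.
As $t\leq\fr(m)$, the monomial $m_1$ of some child contains a variable $z[t,j,k]$.
The slot $(y_{t-1},j)$ is not exposed, so by~\eqref{eq:B}, $m_1$ contains $z[t-1,i,j]$ for \emph{every} $i\in[w]$.

If $t-1\geq2$, then by tameness we can choose $i$ such that $(y_{t-2},i)$ is not exposed.
By~\eqref{eq:B} again, $m_1$ contains $z[t-2,i',i]$ for every $i'$.
Repeating this down to position $1$ shows that $\fr(m_1)\geq t$.
\end{proof}

\begin{lemma}[The front is exposed]\label{lem:front}
Let $1\leq\fr(m)<T$. There is $u\in\{\fr(m)-1,\fr(m)\}$ such that $m$ exposes a slot at position $u$, a slot at position $u+1$, and the station at $u+1$.
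\end{lemma}
\begin{proof}
Let $t=\fr(m)+1$. Then $m$ contains some $z[t-1,i,j]$ and no $z$-variable of position $t$.
So~\eqref{eq:B} is violated, which exposes a slot at $t-1$.
If $m$ contains $e[t,i,j,k]$ for some $k$, then~\eqref{eq:A} is violated, and we take $u=t-1$.
Otherwise~\eqref{eq:C} is violated, and we take $u=t-2$.
\end{proof}

We number the gates $1,\dots,S$ in the order of the circuit.

\begin{lemma}[One gate per segment]\label{lem:chain}
Let $x$ be tame. There are $\otimes$-gates $g_1\leq g_2\leq\dots\leq g_{T/\sigma}$ such that $g_q$ exposes the route of the $q$-th segment, and slots at three distinct positions of that segment.
\end{lemma}
\begin{proof}
Starting at the root, repeatedly move to a child of largest front, until a leaf is reached.
For a monomial $m$ on this branch, let $u(m)$ be the least value given by Lemma~\ref{lem:front}, and let $u(m)=\fr(m)$ if $\fr(m)\in\{0,T\}$.
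Then $u$ is at most $1$ at the leaf and equals $T$ at the root.

From a child $m_1$ to its parent $m$, the value $u$ increases by at most $w$.
This is clear if $\fr(m)\leq w$.
Otherwise, the proof of Lemma~\ref{lem:nojump} gives $\fr(m_1)\geq\fr(m)-w+1$, and so $u(m_1)\geq\fr(m)-w\geq u(m)-w$.

Let $t_0-w,\dots,t_0+w$ be the plateau of the $q$-th segment.
Take the lowest node on the branch with $u\geq t_0$.
It is not the leaf, since $t_0>w$.
Let $m$ be its monomial, and $m_1$ the monomial of its child on the branch. Then
\[
1\leq t_0-w\leq u(m_1)<t_0\leq u(m)<t_0+w\leq T.
\]
In particular $m\neq m_1$, so the node is labeled by a $\otimes$-gate, which we call $g_q$.
Both fronts lie in $\{1,\dots,T-1\}$.
By Lemma~\ref{lem:front}, $g_q$ exposes slots at the positions $u(m_1)$, $u(m)$ and $u(m)+1$, and the station at $u(m)+1$.
All these positions lie on the plateau.
As $q$ grows, the chosen node does not move down the branch, so the gate numbers do not decrease.
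\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:grammar}
Let $B$ be a power of two, let $p\geq10wW$, and let $T\leq BH$ be a positive multiple of $W$.
Let $\mathcal{D}$ be a set of derivations of $\Goal(1,1)$ in $\mathcal{G}$ that contains all those of depth $T$.
Every circuit that computes the least weight of a derivation in $\mathcal{D}$ has size at least
\[
\frac{T\cdot B\cdot p^3}{864\,w^3W^4}.
\]
\end{theorem}
\begin{proof}
Divide the first $T/\sigma$ segments into $T/W$ \emph{groups} of $w$ consecutive segments.
Let $Q=\lfloor SW/T\rfloor+1$.
If $x$ is tame, then the gates of Lemma~\ref{lem:chain} are nondecreasing, so for some group all its $w$ gates lie in an interval of $Q$ consecutive gates.

We bound the probability of this event.
There are at most $T$ groups and $S$ intervals.
For each segment of the group, there are at most $Q$ choices of a gate and at most $(w\sigma)^3=W^3$ choices of three slots.
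A group has $W\leq H$ positions.
Hence no two of its segments are parallel, and the $3w$ slots are distinct by Lemma~\ref{lem:strip}(1).
Lemma~\ref{lem:tame}, and Lemma~\ref{lem:unlikely} with $r=3w$ and $r'=w$, give
\[
\frac34\leq S\,T\cdot\left(\frac{Q\cdot W^3\cdot(6w)^3}{B\,p^3}\right)^{w}.
\]
By~\eqref{eq:union}, the fraction in parentheses exceeds $1/2$.
So $Q>Bp^3/(432\,w^3W^3)$, and this is at least $2$ because $p\geq10wW$.
Therefore $SW/T\geq Q-1\geq Q/2$, which is the stated bound.
\end{proof}

\section{Tight Bounds for Constant Treewidth RSMs}\label{sec:rsm}

In this section we transfer Theorem~\ref{thm:grammar} to RSMs. We first record the matching upper bound.
It is the standard iteration that also underlies~\cite{CIPG15}, carried out on matrices.

\begin{lemma}[Iteration]\label{lem:upper}
For a skeleton with $n$ nodes and constant treewidth, and for $1\leq h\leq\infty$, every entry of $M_1^h$ has a circuit of size $O(\min(h,n\theta^2)\cdot n\theta^3)$.
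\end{lemma}
\begin{proof}
In a graph of constant treewidth, the nodes other than the entry and the exit can be eliminated in an order in which each has $O(1)$ remaining neighbors, counting the edges created by earlier eliminations.
Eliminating a node takes $O(1)$ minima, products and closures of matrices.
Each of these costs $O(\theta^3)$ gates, using the Floyd--Warshall algorithm for closures.
So the summaries for one height are obtained from those for the previous height with $O(n\theta^3)$ gates.

Suppose that two nested invocations in an execution have the same component, entry state and exit state.
Replacing the outer one by the inner one does not increase the weight.
There are at most $n\theta^2$ such triples, so heights above $n\theta^2$ do not change the summaries.
\end{proof}

\smallskip\noindent{\bf Three conversions.}
The first conversion below turns a grammar into an RSM.
The other two trade states for nodes and back, and are needed only when $\theta$ or $n$ is very small.

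\begin{lemma}\label{lem:convert}
The following conversions preserve the weights of derivations and executions.
\begin{compactenum}
\item A plain grammar of dimension $\theta$ with $r$ rules is a $\theta$-state RSM with $O(r)$ nodes and treewidth at most $2$. Derivations of height $h+1$ correspond to executions of stack height $h$.
\item A plain grammar of dimension $\theta$ with $r$ rules is a plain grammar of dimension $1$ with at most $r\theta^4$ rules and the same heights.
\item A $\theta$-state RSM with $n$ nodes is an instance of the shortest Dyck path problem with $O(n\theta\log n)$ nodes. Stack height $h$ corresponds to nesting depth $h\lceil\log n\rceil$.
\end{compactenum}
\end{lemma}
\begin{proof}
(1) Take one component per nonterminal, with one entry-to-exit path per rule, these paths being internally disjoint.
A terminal becomes an edge and a nonterminal becomes a box.
Edges with the identity matrix connect the pieces.
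Each control flow graph consists of parallel paths, so it has treewidth at most $2$.

(2) Take one nonterminal per fact, and one rule for each original rule and each choice of its at most four indices.

(3) Take a node $(v,u)$ for every skeleton node $v$ and state $u$, and turn the matrix entries into $\varepsilon$-edges.
Give the boxes distinct words in $\{1,2\}^{\lceil\log n\rceil}$.
For every box and state, add two paths of weight $0$ through new nodes.
The first leads from the call node to the entry of the named component and spells the word in opening brackets.
The second leads from the exit of that component to the return node and spells the reversed word in closing brackets.
All other edges have weight $\infty$.
The words have equal length and the new paths can only be traversed in full.
So brackets are balanced exactly when calls and returns match.
\end{proof}

\begin{theorem}\label{thm:main}
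There is a constant $c$ such that the following holds.
Let $n\geq7$, $\theta\geq1$ and $\Gamma=2^{c\sqrt{\log n\theta}}$. For every $h$ with $\Gamma\leq h\leq\infty$,
\[
\frac{\min(h,n\theta^2)\cdot n\theta^3}{\Gamma}\ \leq\ \Ops(n,\theta,h)\ \leq\ O\big(\min(h,n\theta^2)\cdot n\theta^3\big).
\]
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:upper}.
For the lower bound we may assume that $n\theta$ is large, by increasing $c$.
Let $\Lambda=2^{\lceil c_0\sqrt{\log n\theta}\,\rceil}$.
We apply Theorem~\ref{thm:simulation} and Lemma~\ref{lem:convert}(1) to $\mathcal{G}$.
If the constant $c_0$ is large enough, then the following hold whenever $p\geq\Lambda$ and $Bp\leq n\theta$.
\begin{compactitem}
\item $864\,w^3W^4\leq\Lambda$, so that $p\geq10wW$, and $H\geq p^2/\Lambda$.
\item The plain grammar has dimension at most $p\Lambda$ and at most $B\Lambda$ rules, and its RSM has at most $B\Lambda$ nodes.
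\item Derivations of depth $T$ correspond to executions of stack height at most $T\Lambda$.
\end{compactitem}
We choose $B$ and $p$ according to three cases.
\begin{compactenum}
\item If $n\geq\Lambda$ and $\theta\geq\Lambda^2$, let $p=\lfloor\theta/\Lambda\rfloor$, and let $B$ be the largest power of two that is at most $n/\Lambda$.
We use the RSM as it is.
\item If $\theta<\Lambda^2$, let $p=\Lambda$, and let $B$ be the largest power of two that is at most $n/\Lambda^{10}$.
We apply Lemma~\ref{lem:convert}(2) before forming the RSM.
The result has one state and $O(B\Lambda^9)$ nodes, which is at most $n$.
\item If $n<\Lambda$, let $B=1$ and $p=\lfloor\theta/\Lambda^3\rfloor$.
We apply Lemma~\ref{lem:convert}(3).
The result is a Dyck instance with $O(p\Lambda^2\log\Lambda)$ nodes, which is at most $\theta$.
So it is an RSM with $7$ nodes and at most $\theta$ states.
\end{compactenum}
In every case we have $p\geq\Lambda$, $Bp\leq n\theta$, $B\geq n/\Lambda^{11}$ and $p\geq\theta/\Lambda^4$.
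The resulting RSM has at most $n$ nodes, at most $\theta$ states and treewidth at most $2$.
Derivations of depth $T$ correspond to executions of stack height at most $T\Lambda^2$.

Let $h\geq\Lambda^3$, and let $T$ be the largest multiple of $W$ that is at most $\min(BH,h/\Lambda^2)$.
This minimum is at least $W$, so $T$ is at least half of it.
Hence $T\geq\min(h,n\theta^2)/\Lambda^{O(1)}$.
The executions of stack height at most $h$ correspond to a set $\mathcal{D}$ of derivations of $\Goal(1,1)$ that contains all those of depth $T$.
By Theorem~\ref{thm:grammar},
\[
\Ops(n,\theta,h)\geq TBp^3/\Lambda\geq\min(h,n\theta^2)\cdot n\theta^3/\Lambda^{O(1)}.
\]
It remains to choose $c$ large enough compared to $c_0$.
\end{proof}

\smallskip\noindent{\bf Dyck paths.}
For $n=7$ and large $\theta=N$, the proof above is in its third case, so the hard instance is an instance of the Dyck problem.

\begin{corollary}[Shortest Dyck path]\label{cor:dyck}
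The smallest circuit over $\Trop$ for the shortest Dyck path between two distinct nodes, with $N$ nodes and two kinds of brackets, has size between $N^5/2^{O(\sqrt{\log N})}$ and $O(N^5)$.
\end{corollary}

\smallskip\noindent{\bf Most probable paths.}
The map $a\mapsto2^{-a}$ is an isomorphism from $\Trop$ to the Viterbi semiring $([0,1],\max,\cdot)$.
So Theorem~\ref{thm:main} and Corollary~\ref{cor:dyck} also hold for most probable paths.

\smallskip\noindent{\bf Adaptive algorithms.}
Worklist algorithms, including the one of~\cite{CIPG15}, are not circuits, because they test whether a value has changed.
Call an algorithm \emph{algebraic} if it obtains its output from the input weights and the two neutral elements by applying $\oplus$, $\otimes$ and $^*$.
It may choose the next operation in any way, with full knowledge of the weights.
Let $\Trop^k$ be the semiring of vectors of length $k$ with componentwise operations.

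\begin{corollary}[Adaptive algorithms]\label{cor:adaptive}
An algebraic algorithm that is correct over $\Trop^k$ for every $k$ performs, on some input over some $\Trop^k$, at least as many semiring operations as the lower bounds of Theorem~\ref{thm:main} and Corollary~\ref{cor:dyck} state, under the same conditions on the parameters.
\end{corollary}
\begin{proof}
Fix the hard skeleton and query.
There are finitely many circuits with constants in $\{0,\infty\}$ whose size is below the bound, and each is wrong on some weighting.
Use these weightings as the coordinates of one input over $\Trop^k$.
The operations that the algorithm performs on this input form a circuit that is correct in every coordinate.
So it is none of the small circuits.
\end{proof}

The length $k$ in this proof is very large.
Some condition of this kind is needed, since for $k=1$ and $h=\infty$ Knuth's algorithm is algebraic and uses $O(n\theta^3\cdot\log n\theta)$ operations.

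\section{Conclusions}\label{sec:conclusions}

We determined, up to a subpolynomial factor, the number of $(\min,+)$ operations needed for a same-context query on RSMs with multiple entries and exits and a skeleton of constant treewidth.
For all stack heights above a subpolynomial threshold, the cost of a round and the number of rounds multiply.
A polynomially faster algorithm for the worst case must therefore use more than the semiring laws, for example a total order or a bound on the height of the semiring.

The Boolean semiring is not covered.
Our proof needs one parse tree per witness that is optimal for all test weightings at once, and it obtains this tree from exact multiplicities, which an idempotent product does not record.
We leave open whether monotone Boolean circuits for Dyck reachability also need $N^{5-o(1)}$ gates.

\begin{thebibliography}{99}

\bibitem{Alur05}
R.~Alur, M.~Benedikt, K.~Etessami, P.~Godefroid, T.~Reps, and M.~Yannakakis.
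\newblock Analysis of recursive state machines.
\newblock {\em ACM Trans. Program. Lang. Syst.}, 2005.

\bibitem{Reps95}
T.~Reps, S.~Horwitz, and M.~Sagiv.
\newblock Precise interprocedural dataflow analysis via graph reachability.
\newblock In {\em POPL}, 1995.

\bibitem{Reps05}
T.~Reps, S.~Schwoon, S.~Jha, and D.~Melski.
\newblock Weighted pushdown systems and their application to interprocedural dataflow analysis.
\newblock {\em Sci. Comput. Program.}, 2005.

\bibitem{CIPG15}
K.~Chatterjee, R.~Ibsen-Jensen, A.~Pavlogiannis, and P.~Goyal.
\newblock Faster algorithms for algebraic path properties in RSMs with constant treewidth.
\newblock arXiv:1410.7724, 2014. Conference version in {\em POPL}, 2015.

\bibitem{Knuth77}
D.~E. Knuth.
\newblock A generalization of Dijkstra's algorithm.
\newblock {\em Inf. Process. Lett.}, 1977.

\bibitem{Hopkins99}
M.~W. Hopkins and D.~Kozen.
\newblock Parikh's theorem in commutative Kleene algebra.
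\newblock In {\em LICS}, 1999.

\bibitem{Esparza10}
J.~Esparza, S.~Kiefer, and M.~Luttenberger.
\newblock Newtonian program analysis.
\newblock {\em J. ACM}, 2010.

\bibitem{CKMP17}
K.~Chatterjee, B.~Kragl, S.~Mishra, and A.~Pavlogiannis.
\newblock Faster algorithms for weighted recursive state machines.
\newblock In {\em ESOP}, 2017. arXiv:1701.04914.

\bibitem{KSSK09}
M.~K\"uhnrich, S.~Schwoon, J.~Srba, and S.~Kiefer.
\newblock Interprocedural dataflow analysis over weight domains with infinite descending chains.
\newblock In {\em FoSSaCS}, 2009. arXiv:0901.0501.

\bibitem{Heintze97}
N.~Heintze and D.~McAllester.
\newblock On the cubic bottleneck in subtyping and flow analysis.
\newblock In {\em LICS}, 1997.

\bibitem{CCP18}
K.~Chatterjee, B.~Choudhary, and A.~Pavlogiannis.
\newblock Optimal Dyck reachability for data-dependence and alias analysis.
\newblock In {\em POPL}, 2018.

\bibitem{Kerr70}
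L.~R. Kerr.
\newblock {\em The effect of algebraic structure on the computational complexity of matrix multiplication}.
\newblock PhD thesis, Cornell University, 1970.

\bibitem{Jerrum82}
M.~Jerrum and M.~Snir.
\newblock Some exact complexity results for straight-line computations over semirings.
\newblock {\em J. ACM}, 1982.

\bibitem{Jukna15}
S.~Jukna.
\newblock Lower bounds for tropical circuits and dynamic programs.
\newblock {\em Theory Comput. Syst.}, 2015. arXiv:1406.3065.

\bibitem{Deutch14}
D.~Deutch, T.~Milo, S.~Roy, and V.~Tannen.
\newblock Circuits for Datalog provenance.
\newblock In {\em ICDT}, 2014.

\bibitem{Fan25}
A.~Z. Fan, P.~Koutris, and S.~Roy.
\newblock Circuits and formulas for Datalog over semirings.
\newblock In {\em PODS}, 2025. arXiv:2504.08914.

\bibitem{Jukna16}
S.~Jukna and G.~Schnitger.
\newblock On the optimality of Bellman--Ford--Moore shortest path algorithm.
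\newblock {\em Theor. Comput. Sci.}, 2016.

\bibitem{Eppstein23}
D.~Eppstein.
\newblock Lower bounds for non-adaptive shortest path relaxation.
\newblock In {\em WADS}, 2023.

\bibitem{Frisk26}
S.~Frisk, S.~Im, P.~Koutris, B.~Moseley, H.~Ngo, K.~Pruhs, and H.~Zhao.
\newblock Optimal convergence of iterative methods for Datalog$^\circ$.
\newblock arXiv:2610.04062, 2026.

\bibitem{Behrend46}
F.~A. Behrend.
\newblock On sets of integers which contain no three terms in arithmetical progression.
\newblock {\em Proc. Nat. Acad. Sci. USA}, 1946.

\bibitem{Ruzsa78}
I.~Z. Ruzsa and E.~Szemer\'edi.
\newblock Triple systems with no six points carrying three triangles.
\newblock In {\em Combinatorics (Keszthely, 1976)}, 1978.

\bibitem{BKPS19}
J.~Balogh, G.~Kronenberg, A.~Pokrovskiy, and T.~Szab\'o.
\newblock The maximum length of $K_r$-bootstrap percolation.
\newblock arXiv:1907.04559, 2019.

\bibitem{Strassen87}
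V.~Strassen.
\newblock Relative bilinear complexity and matrix multiplication.
\newblock {\em J. Reine Angew. Math.}, 1987.

\bibitem{Cantor71}
D.~G. Cantor.
\newblock On non-blocking switching networks.
\newblock {\em Networks}, 1971.

\bibitem{Robertson84}
N.~Robertson and P.~D. Seymour.
\newblock Graph minors. III. Planar tree-width.
\newblock {\em J. Combin. Theory Ser. B}, 1984.

\end{thebibliography}

\end{document}
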